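\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CH}{\operatorname{CH}}
\newcommand{\Haus}{\operatorname{Haus}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Converse to Subset Smoothing:\\ Stability forces a polytope with $\poly(1/\delta)$ vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subset smoothed polytope $K_\delta$ of $n$ data points in $\R^d$ is the convex hull of the averages of all their $\delta n$-subsets. Bhattacharyya and Kannan showed that if the data come from a latent simplex, then $K_\delta$ is close to that simplex. In particular, it changes little when $\delta$ is lowered. We ask the converse: \emph{if $K_\delta$ changes little when $\delta$ is lowered, must it be close to a polytope with few vertices?}

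The answer is yes. Suppose only that $K_\delta$ and $K_{\delta^2/100}$ are within Hausdorff distance $\eps$. We prove that $K_\delta$ is within $O(\eps)$ of an affine subspace of dimension $O(1/\delta)$, and within $O(\eps\log(1/\delta))$ of a polytope with $O(\delta^{-2}\log(1/\delta))$ vertices. No bound depends on $n$, $d$ or the diameter of the data. Moreover:
\begin{itemize}
\item The logarithm in the error is necessary. For a small constant $c$, error $c\,\eps\log(1/\delta)$ can require $\exp(\delta^{-\Omega(1)})$ vertices.
\item The scale $\delta^2$ is sharp. Both conclusions fail if it is replaced by $\delta^{2-\gamma}$.
\item A polynomial time algorithm, given only the data and $\delta$, finds a polytope with at most $4/\delta$ vertices within $\eps\cdot\poly(1/\delta)$ of $K_\delta$. It assumes no latent model, no spectral bound and no separation.
\end{itemize}
\end{abstract}

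\section{Introduction}

Topic models, mixed membership block models and several forms of clustering share one geometric description: the data are perturbed copies of points in a hidden polytope with few vertices. Bhattacharyya and Kannan \cite{BK} introduced \emph{subset smoothing} to learn this polytope. Single data points may be far from it, but averages of $\delta n$ data points are not, and their convex hull $K_\delta$ approximates it.

The body $K_\delta$ exists for any data. It can have exponentially many vertices, and for a large Gaussian sample it is nearly a ball. In \cite{BK} and its successors \cite{BBKWZ,BKK21,BKK23}, the reason that it resembles a small polytope is a list of assumptions about objects that are never observed.

Those assumptions have a consequence that involves the data alone: $K_\delta$ is insensitive to the choice of $\delta$. This paper asks how much of the model can be recovered from that consequence. Could subset smoothing be stable on some entirely different kind of data, and outline a round or high dimensional body?

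The exact case is easy. If $K_\delta=K_\eta$ for some $\eta<\delta$, then in every direction the top $\delta n$ data points are tied. So every vertex is a data point repeated $\delta n$ times, and there are at most $1/\delta$ vertices. The approximate case behaves differently. It matters how far $\delta$ is lowered, and the threshold is $\delta^2$. At that threshold the dimension is bounded at the cost of a constant factor in the error, while a polynomial number of vertices costs a factor $\Theta(\log(1/\delta))$.

\section{Subset Smoothing and stable data}\label{sec:def}

Let $\bA$ be a $d\times n$ matrix whose columns $A_{\cdot,j}$ are the data points. For $0<\delta\le 1$, define
$$K_\delta=\Big\{\sum_j w_jA_{\cdot,j}\;:\;0\le w_j\le \frac1{\delta n},\ \sum_jw_j=1\Big\}.$$
When $\delta n$ is an integer, this is the polytope $K'$ of \cite{BK}. It grows as $\delta$ decreases.

Let $X$ be a uniformly random column of $\bA$. Then $K_\delta=\{\E[fX]:0\le f\le1/\delta,\ \E f=1\}$, a formula that makes sense for any bounded random vector $X$. In particular,
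\begin{equation}\label{eq:event}
\Pr(T)\ge\delta\quad\Longrightarrow\quad \E[X\mid T]\in K_\delta .
\end{equation}
The support function $h_\delta(u)=\max_{x\in K_\delta}u\cdot x$ is the mean of the top $\delta$ fraction of the values $u\cdot X$. If $q_u$ is the non-increasing rearrangement of $u\cdot X$ on $(0,1)$, then
\begin{equation}\label{eq:cvar}
h_\delta(u)=\frac1\delta\int_0^\delta q_u(s)\,ds=\min_{b\in\R}\Big(b+\frac1\delta\,\E(u\cdot X-b)_+\Big).
\end{equation}

We make a single assumption.

\begin{assum}[Stability]
Let $0<\delta\le1/2$, $\eps>0$ and $\eta=\delta^2/100$. The data are \emph{$(\delta,\eps)$-stable} if $\Haus(K_\delta,K_\eta)\le\eps$. Equivalently, $h_\eta(u)\le h_\delta(u)+\eps|u|$ for all $u$.
\end{assum}

\paragraph{Latent simplex models are stable.}
In the model of \cite{BK}, the columns of a latent matrix $\bP$ lie in a simplex $K$, each vertex has $\delta n$ latent points within $4\sigma/\sqrt\delta$, and $\|\bA-\bP\|=\sigma\sqrt n$. By \cite[Section 3]{BK}, $\Haus(K,K_\delta)\le5\sigma/\sqrt\delta$. A weight vector for $K_\eta$ has length at most $1/\sqrt{\eta n}$, so every point of $K_\eta$ is within $\sigma/\sqrt\eta$ of $K$. Hence the data are $(\delta,15\sigma/\delta)$-stable.

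\paragraph{Stability is much weaker than a spectral bound.}
Let $\delta=1/(4d)$. Put mass $\delta$ on each vertex $\pm e_i$ of the cross-polytope, and spread the other half of the mass uniformly on $\{\pm2/d\}^d$. On that half $u\cdot X\le 2|u|_\infty$, and by Hoeffding's inequality $u\cdot X>|u|_\infty$ has probability at most $e^{-d/8}$. So (\ref{eq:cvar}) gives
$$|u|_\infty\le h_\delta(u)\le h_\eta(u)\le(1+e^{-d/8}/\eta)\,|u|_\infty ,$$
and $\eps$ is exponentially small in $d$. Yet half of the data are at distance at least $1/\sqrt d$ from the cross-polytope. Any latent points in it have $\sigma^2\ge\|\bA-\bP\|_F^2/(dn)\ge1/(2d^2)$, and deleting a few outliers does not help.

\paragraph{Notation:}
$\CH$ is convex hull, $\Haus$ is Hausdorff distance and $|\cdot|$ is Euclidean length. Constants in $O(\cdot)$ are absolute. We write
$$Z=K_\delta,\qquad h=h_\delta,\qquad N=\lceil4/\delta\rceil\le 4.5/\delta,\qquad L=\ln(1/\delta).$$
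The \emph{regret} of $z\in Z$ in direction $u$ is $r(z,u)=h(u)-u\cdot z\ge0$. For a unit vector $u$, the points of regret at most $\rho$ form a \emph{cap of depth $\rho$}. A finite set $V\subseteq Z$ has $\Haus(\CH(V),Z)\le\rho$ exactly when it meets every cap of depth $\rho$. Except in Section \ref{sec:lower}, we translate the data so that $\E X=0$.

\section{Statement of Algorithm}

The algorithm moves a sample of the data into $K_\delta$ and then discards redundant points. It does not need to know $\eps$.

\medskip
\noindent\textbf{Input:} $\bA$, $\delta$.
\begin{enumerate}
\item Find a subspace $W$ of dimension at most $2N$ that is close to $K_\delta$, as in Lemma \ref{lem:findW}. Let $\Pi$ be the orthogonal projection onto $W$.
\item Sample $O(\delta^{-2}L)$ columns of $\bA$. For each sampled column $A_{\cdot,j}$, find a point $z\in K_\delta$ minimizing $|\Pi(z-A_{\cdot,j})|$. Let $V$ be the set of points found.
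\item While $|V|\ge N$:
\begin{enumerate}
\item For each $v\in V$, find the point $y_v$ of $\CH(V\setminus\{v\})$ nearest to $v$, written as a convex combination of $V\setminus\{v\}$.
\item Let $R$ be $V$ without the $N-1$ points that have the largest $|v-y_v|$.
\item Find $S\subseteq R$ with $|S|\ge|R|/10$ such that each $y_v$, $v\in S$, puts weight at most $1/2$ on $S$. Delete $S$ from $V$.
\end{enumerate}
\end{enumerate}
\textbf{Return:} $V$.

\section{Main results}

Our main theorem is the converse to subset smoothing.

\begin{theorem}\label{thm:main}
Suppose the data are $(\delta,\eps)$-stable.
\begin{enumerate}
\item[(a)] There is a subspace of dimension at most $2N\le9/\delta$ within distance $80\eps$ of every point of $K_\delta$.
\item[(b)] For every integer $t\ge1$ there is $V\subseteq K_\delta$ with
$$\Haus(\CH(V),K_\delta)\le(4t+164)\,\eps\qquad\text{and}\qquad\ln|V|=O\big(L+2^{-t}L/\delta\big).$$
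\item[(c)] There is $V\subseteq K_\delta$ with $\Haus(\CH(V),K_\delta)=O(\eps L)$ and $|V|=O(\delta^{-2}L)$.
\end{enumerate}
\end{theorem}

Equal masses on $\lfloor1/\delta\rfloor$ affinely independent points show that the dimension in (a) has the right order. The next theorem shows that the error in (c) has the right order, and that the doubly exponential trade-off in (b) is real.

\begin{theorem}\label{thm:log}
For every sufficiently small $\delta$ there are $(\delta,\eps)$-stable data such that, for all $t\ge1$, every polytope within Hausdorff distance $t\eps$ of $K_\delta$ has at least $\exp(\lfloor e^{-62t}/\delta\rfloor)$ vertices. In particular, error $\eps L/124$ requires $\exp(\lfloor\delta^{-1/2}\rfloor)$ vertices.
\end{theorem}

The scale $\delta^2$ in the assumption cannot be raised.

\begin{theorem}\label{thm:square}
Let $\delta^2\le\tau\le\delta\le1/3$. For every $d$ there are data in $\R^d$ with
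$$\Haus(K_\delta,K_\tau)\le8(\delta^2/\tau)^{1/4}$$
such that every subspace of dimension at most $d/2$ is at distance at least $0.4$ from some point of $K_\delta$. The same therefore holds for every polytope with at most $d/2$ vertices.
\end{theorem}

Since $d$ is arbitrary, part (a) fails for stability at scale $\tau$ whenever $\tau/\delta^2\to\infty$, and part (c) fails for $\tau=\delta^{2-\gamma}$ with $\gamma\in(0,1]$ fixed. Finally, the converse can be made efficient at a polynomial cost in the error.

\begin{theorem}\label{thm:alg}
Suppose the data are $(\delta,\eps)$-stable. The algorithm runs in expected time polynomial in the input size and $1/\delta$. With probability at least $0.9$:
\begin{enumerate}
\item[(a)] after Step 2, $\Haus(\CH(V),K_\delta)=O(\eps\,\delta^{-4}L^2)$;
\item[(b)] at the end, $|V|<4/\delta$ and $\Haus(\CH(V),K_\delta)\le\eps\,\delta^{-O(1)}$.
\end{enumerate}
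\end{theorem}

\begin{remark}
If there is a well-separated latent polytope $K$, the output locates its vertices. Suppose $K$ has diameter $\Delta$, a vertex $M$ is at distance $\alpha\Delta$ from the hull of the other vertices, and $\Haus(\CH(V),K)\le\rho$. Let $u$ be the separating unit vector. Some $v\in V$ has $u\cdot v\ge u\cdot M-\rho$. The point of $K$ nearest to $v$ then has weight at least $1-2\rho/(\alpha\Delta)$ on $M$, so $|v-M|\le\rho+2\rho/\alpha$.
\end{remark}

\paragraph{Literature related to subset smoothing.}
Bakshi et al.\ \cite{BBKWZ} speed up the algorithm of \cite{BK} under an extra condition on singular values. Bhattacharyya, Kannan and Kumar determine the number $k$ of vertices from the data \cite{BKK21}, and learn polytopes whose vertices are separated only in the convex sense \cite{BKK23}. The latter paper also approximates a $k$-vertex polytope, given by a sufficiently accurate optimization oracle, to within $\gamma$ times its diameter, using $(dk)^{\poly(1/\gamma)}$ points. All these results assume that a polytope with few vertices exists, and their guarantees for data use a spectral bound on the perturbations. We know of no earlier result that deduces the existence of the polytope. Theorem \ref{thm:alg} covers a wider class of data than these algorithms. It does not improve their running time or error on the instances they treat.

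The body $K_\delta$ is also known as a zonoid trimmed region \cite{KM}, a $k$-set polytope \cite{EVW} and a metronoid \cite{HS}. The case in which it is nearly a single point is the resilience condition of \cite{SCV}. General methods of polytope approximation do not yield Theorem \ref{thm:main}. Dudley's bound \cite{Dud} and economic cap coverings \cite{BL} are exponential in the dimension. The dimension-free bounds of \cite{BHR} are relative to the best polytope and depend on the ratio of diameter to error.

Our proofs borrow several ideas. The dimension bound uses a regularized form of the optimal design of Kiefer and Wolfowitz \cite{KW}. Passing from an intersection property to a piercing set through duality and nets is the plan of Alon and Kleitman \cite{AK}, and Clarkson \cite{Cla} used nets to approximate polytopes. The Alon--Kleitman theorem needs $(m+1)$-wise intersections in $\R^m$, whereas stability supplies only pairs. We bridge this gap by repeated averaging, which is also the source of the logarithmic constant in the Hyers--Ulam theorem on approximately convex functions \cite{HU,Cho}. Entropy is the standard extremal example there \cite{CP}. It also underlies Ribe's space and its embedding in $L_p$ for $p<1$ (see \cite{Kal}), which suggested the construction for Theorem \ref{thm:log}. Step 1 is a local search for large volume in the manner of \cite{GE}, and Step 3(c) was suggested by majority colourings of digraphs \cite{KOSZW}.

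\section{Technical Lemmas}

We use four known results.

\begin{fact}[Nets \cite{HW,BEHW}]\label{f:net}
Let $\mu$ be a finitely supported distribution on $\R^m$ and let $0<p\le1/2$. With probability at least $0.99$, a sample of $O((m/p)\log(1/p))$ points from $\mu$ meets every halfspace, and every difference of two halfspaces, of measure at least $p$. Halfspaces cut out at most $(|S|+1)^{m+1}$ subsets of a finite set $S\subset\R^m$.
\end{fact}

\begin{fact}[Centerpoints \cite{Rado}]\label{f:center}
For every distribution on $\R^m$ there is a point $c$ such that each closed halfspace containing $c$ has measure at least $1/(m+1)$.
\end{fact}

\begin{fact}[Nesterov \cite{Nes}]\label{f:nes}
Given a positive semidefinite quadratic form, one can find in randomized polynomial time a point of $\{\pm1\}^n$ whose expected value is at least $2/\pi-o(1)$ times the maximum over $[-1,1]^n$. By repetition, a quarter of the maximum is attained with exponentially small failure probability.
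\end{fact}

\begin{fact}[Skewed $1$-stable law {\cite[Section 1.2]{ST}}]\label{f:stable}
There is a real random variable $\xi$ with $\E e^{\lambda\xi}=e^{\lambda\ln\lambda}$ for all $\lambda>0$.
\end{fact}

From here to the end of Section \ref{sec:alg}, the data are $(\delta,\eps)$-stable. The first lemma says that many data points reach the boundary of $Z$ in each direction, and very few go beyond it.

\begin{lemma}\label{lem:tails}
For every vector $u$,
$$\Pr\big(u\cdot X\ge h(u)-\eps|u|\big)\ge\delta/2\qquad\text{and}\qquad\Pr\big(u\cdot X>h(u)+\eps|u|\big)<\eta .$$
\end{lemma}
\begin{proof}
If the first inequality fails, then $q_u(s)<h(u)-\eps|u|$ for $s\ge\delta/2$. Also $h_{\delta/2}(u)\le h_\eta(u)\le h(u)+\eps|u|$. So
$$h(u)=\frac12h_{\delta/2}(u)+\frac1\delta\int_{\delta/2}^\delta q_u(s)\,ds<h(u),$$
a contradiction. If the second fails, then (\ref{eq:event}) gives a point $x\in K_\eta$ with $u\cdot x>h(u)+\eps|u|$, contradicting stability.
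\end{proof}

The next lemma says that $Z$ has few disjoint caps. It is the origin of the scale $\delta^2$.

\begin{lemma}\label{lem:pair}
For any vectors $u_1,\dots,u_N$ there are $i\ne j$ and $z\in Z$ with $r(z,u_i)\le2\eps|u_i|$ and $r(z,u_j)\le2\eps|u_j|$.
\end{lemma}
\begin{proof}
Let $T_i$ be the event $u_i\cdot X\ge h(u_i)-\eps|u_i|$. By Lemma \ref{lem:tails} and Bonferroni's inequality,
$$\sum_{i<j}\Pr(T_i\cap T_j)\ge N\delta/2-1\ge1.$$
So some pair has $\Pr(T_i\cap T_j)\ge2/N^2\ge\eta$. By (\ref{eq:event}), the point $x=\E[X\mid T_i\cap T_j]$ lies in $K_\eta$. It satisfies the inequalities that define $T_i$ and $T_j$. Take $z\in Z$ with $|z-x|\le\eps$.
\end{proof}

\section{Proof of the converse}

\subsection{Idea of the Proof}

We first enclose $Z$ in a smallest ellipsoid, in a sense that keeps all axes longer than $64\eps$. Contact points that are far apart on the ellipsoid have disjoint caps, so the contact points form fewer than $N$ clusters. So few clusters can support only $O(N)$ long axes. This bounds the dimension, and centerpoints then give an approximating set $F$ of exponential size.

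To shrink $F$, we need single points that are good for many directions at once. Lemma \ref{lem:pair} gives a point good for only two. But two such directions can be replaced by their average, and the lemma can then be applied to the averages. After $t$ rounds, one point serves $2^t$ directions with mean regret $O(t\eps)$. Once $2^t$ exceeds $\ln|F|$, this cannot be an accident of sampling, so some point is good for an $\Omega(\delta)$ fraction of all directions.

\subsection{The dimension}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
We may assume $d>2N$. Put $\rho=64\eps$. For weights $w_z\ge0$ on the vertices $z$ of $Z$, let
$$G=\rho^2I+\sum_zw_zzz^T .$$
Choose the weights to maximize $\ln\det G-\sum_zw_z$. The maximum exists because the first term grows only logarithmically. The derivative in $w_z$ is $z^TG^{-1}z-1$. So, writing $\hat z=G^{-1/2}z$, every vertex has $|\hat z|\le1$, with equality if $w_z>0$. By convexity, $|\hat y|\le1$ for all $y\in Z$. Call the vertices with $w_z>0$ \emph{contact points}.

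For a contact point $z$, the vector $u=G^{-1}z$ has $h(u)=1$ and $|u|\le1/\rho$. If $y\in Z$ and $r(y,u)\le2\eps|u|$, then $\hat y\cdot\hat z\ge1-1/32$, and so $|\hat y-\hat z|\le1/4$. By Lemma \ref{lem:pair}, among any $N$ contact points there are two with $|\hat z-\hat z'|\le1/2$. Take a maximal family of contact points whose images are pairwise more than $1/2$ apart, and let $U$ be the span of these images. Then $\dim U<N$, and $\dist(\hat z,U)\le1/2$ for every contact point.

Now consider
$$\Sigma=\sum_zw_z\hat z\hat z^T=I-\rho^2G^{-1},$$
with eigenvalues $1>s_1\ge s_2\ge\dots\ge0$. Put $T=\sum_{i>N}s_i$. The trace of $\Sigma$ on $U^\perp$ is at least $T$, so
$$T\le\sum_zw_z\dist(\hat z,U)^2\le\frac14\sum_zw_z=\frac14\tr\Sigma\le\frac{N+T}4 .$$
Hence $T\le N/3$, and $s_i\le1/3$ for $i>2N$. The corresponding eigenvalues of $G$ are $\rho^2/(1-s_i)\le1.5\rho^2$. Since $z^TG^{-1}z\le1$, every $z\in Z$ is within $\sqrt{1.5}\,\rho\le80\eps$ of the span of the top $2N$ eigenvectors of $G$.
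\end{proof}

Let $\Pi$ be the orthogonal projection onto a subspace. The smoothed polytopes of $\Pi\bA$ are $\Pi K_\delta$ and $\Pi K_\eta$, so $\Pi\bA$ is again $(\delta,\eps)$-stable. If all of $Z$ is within $\kappa$ of the subspace, then for every $V\subseteq Z$,
\begin{equation}\label{eq:lift}
\Haus(\CH(V),Z)\le\Haus(\CH(\Pi V),\Pi Z)+2\kappa .
\end{equation}
We may therefore assume, for the rest of this section, that \emph{the data lie in $\R^m$ with $m\le2N$}. This adds $160\eps$ to the final error.

\subsection{A polytope of exponential size}

\begin{lemma}\label{lem:F}
There is $F\subseteq Z$ with $\ln|F|=O(L/\delta)$ that meets every cap of depth $2\eps$.
\end{lemma}
\begin{proof}
For a unit vector $u$, let $H_u=\{x:u\cdot x\ge h(u)-\eps\}$. By Fact \ref{f:net}, there is a set $S$ of $\poly(1/\delta)$ data points that meets every difference of two halfspaces of probability at least $\eta$. Group the unit vectors $u$ by the set $H_u\cap S$. There are $\exp(O(L/\delta))$ groups.

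In each group choose one $u'$, and let $c$ be a centerpoint of the law of $X$ given $X\in H_{u'}$. By Lemma \ref{lem:tails}, every closed halfspace $H$ containing $c$ satisfies
\begin{equation}\label{eq:deep}
\Pr(X\in H\cap H_{u'})\ge\frac{\delta}{2(m+1)}\ge\eta .
\end{equation}
By (\ref{eq:event}), this gives $h_\eta(w)\ge w\cdot c$ for all $w$. So $c\in K_\eta$, and there is $z\in Z$ with $|z-c|\le\eps$. Put $z$ in $F$.

Let $u$ be in the group of $u'$. The set $H_{u'}\setminus H_u$ misses $S$, so its probability is less than $\eta$. If $c\notin H_u$, then the halfspace $\{x:u\cdot x\le u\cdot c\}$ is disjoint from $H_u$, which contradicts (\ref{eq:deep}). So $c\in H_u$ and $r(z,u)\le2\eps$.
\end{proof}

\subsection{Merging directions}

\begin{lemma}\label{lem:merge}
Let $t\ge1$. For any list of $N2^t$ unit vectors, some $z\in F$ has $r(z,u)\le4(t+1)\eps$ for at least $2^{t-1}$ members $u$ of the list.
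\end{lemma}
\begin{proof}
For a sublist $J$, let $u_J$ be its average, so $|u_J|\le1$. Call $J$ a \emph{block of level $i$} if $|J|=2^i$ and
$$h(u_J)\ge\frac1{|J|}\sum_{u\in J}h(u)-2i\eps .$$
Single vectors are blocks of level $0$. Given $N$ disjoint blocks of level $i$, apply Lemma \ref{lem:pair} to their averages. We get two blocks $J,J'$ and a point $z\in Z$ with
$$h(u_{J\cup J'})\ge\frac{u_J+u_{J'}}2\cdot z\ge\frac{h(u_J)+h(u_{J'})}2-2\eps .$$
So $J\cup J'$ is a block of level $i+1$.

At each level, pair off blocks until fewer than $N$ are left. If $n_i$ blocks of level $i$ are formed, then $n_{i+1}\ge(n_i-N+1)/2$. This says $n_{i+1}+N-1\ge(n_i+N-1)/2$. Since $n_0=N2^t$, we get $n_t\ge1$.

Let $J$ be a block of level $t$. By Lemma \ref{lem:F} and homogeneity, some $z\in F$ has $r(z,u_J)\le2\eps$. The mean of $r(z,u)$ over $u\in J$ is then at most $2(t+1)\eps$. Regrets are non-negative, so at least half of them are at most $4(t+1)\eps$.
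\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Say that $z$ \emph{serves} $u$ if $r(z,u)\le4(t+1)\eps$, and put $s=2^{t-1}$. Let $\nu$ be any distribution on unit vectors, and let $p_\nu$ be the largest $\nu$-measure served by one point of $F$. Draw $2Ns$ independent vectors from $\nu$. By Lemma \ref{lem:merge}, it is certain that some $z\in F$ serves $s$ of them. A union bound gives
$$1\le|F|\binom{2Ns}{s}p_\nu^{\,s}\le|F|\,(2eNp_\nu)^s,\qquad\text{so}\qquad p_\nu\ge p:=\frac{|F|^{-1/s}}{2eN}.$$

Only finitely many subsets of $F$ arise as the set of points serving some $u$, so the minimax theorem applies. It gives a distribution on $F$ under which every unit vector is served with probability at least $p$. The points serving $u$ are cut out by a halfspace. By Fact \ref{f:net}, some $V\subseteq F$ of size $O((m/p)\log(1/p))$ serves every unit vector. With (\ref{eq:lift}), this proves (b).

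For (c), take the least $t\ge1$ with $2^{t-1}\ge\ln|F|$. Then $t=O(L)$ and $p\ge1/(2e^2N)$.
\end{proof}

\section{Proof of Correctness of the Algorithm}\label{sec:alg}

\subsection{Idea of the Proof}

By Lemma \ref{lem:tails}, many data points are nearly extreme in each direction $u$. The difficulty is that these points may be far outside $Z$ in other directions, so that moving them into $Z$ makes them useless for $u$. The cross-polytope example shows that half of the data can be far outside $Z$.

We use Theorem \ref{thm:main}(c) to overcome this. Near the top of every cap we find a vertex of the small polytope that stays optimal when the direction is tilted in $2m$ well-chosen ways. Most data points that are extreme in the central direction overshoot in none of the tilted ones, and this forces them to be close to $Z$.

\subsection{Finding the subspace}

\begin{lemma}\label{lem:findW}
In randomized polynomial time, with probability at least $0.99$, one can find a subspace $W$ of dimension at most $2N$ within $O(\eps/\delta^2)$ of every point of $Z$.
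\end{lemma}
\begin{proof}
Put $m=2N$. If the rank of $\bA$ is at most $m$, return its column space. Otherwise let $Y=\{\bA s/n:s\in[-1,1]^n\}$. We have
$$Y/2\subseteq Z\subseteq Y/\delta .$$
The second inclusion is immediate. For the first, let $\bar s$ be the mean of the $s_j$, and use the weights $(1+(s_j-\bar s)/2)/n\in[0,2/n]$ together with $\E X=0$.

For any subspace $U$, the function $\dist(\bA s/n,U)^2$ is a positive semidefinite form in $s$. So Fact \ref{f:nes} finds a point of $Y$ whose distance from $U$ is at least half the maximum. Use it to choose $y_0,\dots,y_m\in Y$ in turn, each against the span of its predecessors. Let $W_i$ be the span of all the $y_j$ with $j\ne i$. Whenever the routine finds $y$ with $\dist(y,W_i)>2\dist(y_i,W_i)$ for some $i$, replace $y_i$ by $y$.

Each replacement at least doubles the volume of the parallelepiped spanned by the $y_i$. Let $\ell_0\ge\dots\ge\ell_m$ be the true maximum distances in the initial phase. The initial volume is at least $\prod_i(\ell_i/2)$. In the initial Gram--Schmidt coordinates, $Y$ lies in the ellipsoid with semi-axes $\sqrt{m+1}\,(\ell_0,\dots,\ell_{m-1},\ell_m,\ell_m,\dots)$. So the volume never exceeds $\prod_i(\sqrt{m+1}\,\ell_i)$, and there are $O(m\log m)$ replacements.

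At the end, all of $Y$ is within $4\dist(y_i,W_i)$ of $W_i$, for each $i$. By Theorem \ref{thm:main}(a), $Y$ is within $160\eps$ of a subspace of dimension at most $m$. The projections of $y_0,\dots,y_m$ onto it satisfy a linear relation, which we scale so that $c_i=1$ for some $i$ and $|c_j|\le1$ for all $j$. Then
$$\dist(y_i,W_i)\le\Big|\sum_jc_jy_j\Big|\le160(m+1)\eps .$$
Return the $W_i$ with the smallest $\dist(y_i,W_i)$. Every point of $Z$ is within $640(m+1)\eps/\delta$ of it.
\end{proof}

\subsection{Every cap receives many data points}

The next lemma plays the role of the Proximate Latent Points assumption of \cite{BK}. Here it is a consequence of stability.

\begin{lemma}\label{lem:prox}
Suppose the data lie in $\R^m$ with $1\le m\le2N$. Let $\pi(x)$ be the point of $Z$ nearest to $x$. There is $\rho=O(\eps\,\delta^{-4}L^2)$ such that, for every unit vector $u$,
$$\Pr\big(r(\pi(X),u)\le5\rho\big)\ge\delta/4 .$$
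\end{lemma}
\begin{proof}
By Theorem \ref{thm:main}(c), there is $V_0\subseteq Z$ of size $O(\delta^{-2}L)$ with $\Haus(\CH(V_0),Z)\le\rho_0$, where $\eps\le\rho_0=O(\eps L)$. Put
$$\beta=12m\rho_0,\qquad\rho=\beta m|V_0| .$$
For $v\in V_0$ and a unit vector $w$, define $a(v,w)=w/(r(v,w)+\rho)$. Then
\begin{equation}\label{eq:a}
|a(v,w)|\le1/\rho\qquad\text{and}\qquad a(v,w)\cdot(z-v)\le1\quad\text{for all }z\in Z.
\end{equation}
For each $v$, choose $a_{v,1},\dots,a_{v,m}$ among the $a(v,w)$ with determinant of largest absolute value. By Cramer's rule, every $a(v,w)$ is a linear combination of them with coefficients in $[-1,1]$. Define the convex function
$$\Phi(z)=\sum_{v\in V_0}\sum_{i=1}^m\big(a_{v,i}\cdot(z-v)\big)_+ .$$
By (\ref{eq:a}), $0\le\beta\Phi\le\rho$ on $Z$, and all subgradients of $\beta\Phi$ have length at most $1$.

Given $u$, choose $v\in V_0$ to maximize $u\cdot v+\beta\Phi(v)$. Then $r(v,u)\le\rho_0+\rho$. Let $g$ be any subgradient of $\Phi$ at $v$, and put $u'=u+\beta g$, so that $|u'|\le2$. For every $v'\in V_0$,
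$$u'\cdot(v'-v)\le u\cdot(v'-v)+\beta\big(\Phi(v')-\Phi(v)\big)\le0 .$$
Thus $v$ maximizes $u'$ over $V_0$, and
\begin{equation}\label{eq:tilt}
u'\cdot v\le h(u')\le u'\cdot v+2\rho_0 .
\end{equation}

The $m$ terms of $\Phi$ indexed by $v$ have their kinks at $v$. The $i$th of them has $\theta a_{v,i}$ as a subgradient there, for every $\theta\in[0,1]$. Take $\theta=1/2$ in each of them, fix subgradients of the other terms, and call the resulting direction $u_*$. Then (\ref{eq:tilt}) holds for $u_*$ and for the $2m$ directions $u_*\pm\frac\beta2a_{v,i}$. By Lemma \ref{lem:tails}, with probability at least $\delta/2-2m\eta\ge\delta/4$ we have
$$u_*\cdot(X-v)\ge-2\eps\qquad\text{and}\qquad\Big(u_*\pm\frac\beta2a_{v,i}\Big)\cdot(X-v)\le2\rho_0+2\eps\quad\text{for all }i .$$

On this event, subtraction gives $|a_{v,i}\cdot(X-v)|\le12\rho_0/\beta=1/m$ for all $i$. So $|a(v,w)\cdot(X-v)|\le1$ for every unit $w$, that is,
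$$|w\cdot(X-v)|\le r(v,w)+\rho .$$
Hence $w\cdot X\le h(w)+\rho$ for all unit $w$, which means $|X-\pi(X)|\le\rho$. Taking $w=u$ also gives
$$u\cdot X\ge h(u)-2r(v,u)-\rho\ge h(u)-4\rho .$$
Together these yield $r(\pi(X),u)\le5\rho$.
\end{proof}

\subsection{Pruning}

\begin{lemma}\label{lem:prune}
Suppose a round of Step 3 starts with $V\subseteq Z$ and $\Haus(\CH(V),Z)\le\rho$. Then a set $S$ as required can be found in expected polynomial time, and $\Haus(\CH(V\setminus S),Z)\le5\rho+8\eps$.
\end{lemma}
\begin{proof}
Put $d_v=|v-y_v|$ and $b=2(\rho+2\eps)$. We claim that fewer than $N$ points have $d_v>b$. For such a point, the unit vector $u_v=(v-y_v)/d_v$ satisfies $u_v\cdot v'\le u_v\cdot v-d_v$ for all other $v'\in V$.

If there were $N$ such points, Lemma \ref{lem:pair} would give $z\in Z$ with $u_v\cdot z\ge u_v\cdot v-2\eps$ for two of them. Let $y=\sum_{v}\lambda_{v}v$ be a point of $\CH(V)$ within $\rho$ of $z$. For each of the two points,
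$$u_v\cdot v-(\rho+2\eps)\le u_v\cdot y\le u_v\cdot v-(1-\lambda_v)d_v .$$
So both have $\lambda_v>1/2$, which is impossible. The claim follows, and therefore $d_v\le b$ for all $v\in R$.

To find $S$, mark each point of $R$ independently with probability $1/4$. Let $S$ consist of the marked $v$ for which $y_v$ has weight at most $1/2$ on marked points. That weight has mean at most $1/4$ and is independent of the mark of $v$. So $\E|S|\ge|R|/8$, and $|S|\ge|R|/10$ with probability at least $1/40$. Repeat until this happens.

Finally, let $\mu=\max_{v\in S}\dist(v,\CH(V\setminus S))$. Distance to a convex set is a convex function, so $\dist(y_v,\CH(V\setminus S))\le\mu/2$ for $v\in S$. Thus $\mu\le b+\mu/2$. The new error is at most $\rho+2b=5\rho+8\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Apply Lemma \ref{lem:prox} to the stable data $\Pi\bA$. (If $W=\{0\}$, all data points coincide and there is nothing to prove.) The projections of the points found in Step 2 are independent copies of $\pi(\Pi X)$. By Fact \ref{f:net} with $p=\delta/4$, they meet every cap of $\Pi Z$ of depth $5\rho$, with probability at least $0.99$. Part (a) follows from (\ref{eq:lift}) and Lemma \ref{lem:findW}.

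Each round of Step 3 multiplies $|V|-(N-1)$ by at most $0.9$. So there are $O(L)$ rounds, and at the end $|V|\le N-1<4/\delta$. By Lemma \ref{lem:prune}, each round multiplies $\Haus(\CH(V),Z)+2\eps$ by at most $5$. Since $5^{O(L)}=\delta^{-O(1)}$, this proves (b).

\medskip\noindent\textbf{Time Complexity.}
Step 1 solves $\poly(1/\delta)$ semidefinite programs approximately. Step 2 solves $O(\delta^{-2}L)$ convex quadratic programs in the $n$ weights that define $K_\delta$. Step 3 solves $\poly(1/\delta)$ smaller ones. All of this takes polynomial time.
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

In both proofs we construct a bounded random vector $X$. It can be coupled to a uniformly random column $\widetilde X$ of a finite matrix so that $\E|X-\widetilde X|$ is as small as we wish. By (\ref{eq:cvar}), this moves each $K_\tau$ by at most $\E|X-\widetilde X|/\tau$ in Hausdorff distance.

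\subsection{The logarithm is necessary}

We make the support function equal to negative entropy, up to an additive constant, on probability vectors. Far-away points then make all other directions harmless.

\begin{proof}[Proof of Theorem \ref{thm:log}]
Let $d=\lfloor1/(2\delta)\rfloor$. We measure directions in the norm
$$\|u\|^2=\Big(\sum_iu_i\Big)^2+\sum_iu_i^2,$$
and points in its dual. This becomes the Euclidean setting after the data are multiplied by $(I+\mathbf{1}\mathbf{1}^T)^{-1/2}$. A probability vector $p$ has $\|p\|\le\sqrt2$. Let $H(p)=-\sum_ip_i\ln p_i$ and $a(p)=\ln d-H(p)\ge0$.

\medskip\noindent\textbf{Construction.}
Let $\xi_1,\dots,\xi_d$ be independent copies of the variable $\xi$ of Fact \ref{f:stable}. Comparing Laplace transforms shows that $\sum_ip_i\xi_i$ has the law of $\xi-H(p)$.

Define $\lambda$ by $4^{-\lambda-1}=3\delta$, so that $\lambda\ge1$ for small $\delta$. The Paley--Zygmund inequality for $e^{\lambda\xi}$ gives
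$$\Pr(\xi\ge\ln\lambda-1)\ge\Pr\Big(e^{\lambda\xi}\ge\tfrac12\E e^{\lambda\xi}\Big)\ge\frac14\cdot\frac{e^{2\lambda\ln\lambda}}{e^{2\lambda\ln(2\lambda)}}=3\delta .$$
Since $x_+\le e^{\lambda x}$, for small $\delta$ we also have
$$\E(\xi-\ln\lambda-5)_+\le e^{-5\lambda}=(12\delta)^{5/\ln4}\le\eta .$$

Let $X'_i=\xi_i+\ln d+1-\ln\lambda$. Choose $B\ge1$ so that $|X'|_\infty\le B$ with probability at least $1-\delta$, and put $\Lambda=B^2d^2$. With probability $1/2$, let $X$ be $X'$ conditioned on $|X'|_\infty\le B$, and call this event $C$. Otherwise let $X=-\Lambda e_i$ for a uniformly random $i$. Each of these $d$ points has probability at least $\delta$. For every probability vector $p$, the two bounds above give
\begin{equation}\label{eq:core}
\Pr\big(C\text{ and }p\cdot X\ge a(p)\big)\ge\delta,\qquad\E\big[(p\cdot X-a(p)-6)_+\mathbf 1_C\big]\le\eta .
\end{equation}
Outside $C$ we have $p\cdot X\le0$. So (\ref{eq:event}) and (\ref{eq:cvar}) yield
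\begin{equation}\label{eq:entropy}
a(p)\le h_\delta(p)\le a(p)+7 .
\end{equation}

\noindent\textbf{Stability.}
Let $\|u\|=1$ and $y=\max_i(-\Lambda u_i)$. Then $h_\delta(u)\ge y$. On $C$ we have $u\cdot X\le Bd$. So if $y\ge Bd$, then $h_\delta(u)=h_\eta(u)=y$.

Otherwise every $u_i$ exceeds $-Bd/\Lambda$, and the negative part of $u$ has $\ell_1$ norm at most $1/B$. Write the positive part as $\gamma p$, with $p$ a probability vector. Then $0\le\gamma\le2$, and $|u\cdot X-\gamma\,p\cdot X|\le1$ on $C$. By (\ref{eq:core}) and (\ref{eq:cvar}),
$$h_\delta(u)\ge\max\big(y,\ \gamma a(p)-1\big),\qquad h_\eta(u)\le\max\big(y,\ \gamma(a(p)+6)+1\big)+\gamma .$$
The difference is at most $7\gamma+2\le16$. Pass to finite data, moving $K_\delta$ and $K_\eta$ by at most $1/2$. These data are stable with $\eps=17$.

\medskip\noindent\textbf{Counting vertices.}
Let $Q$ be a polytope within $17t$ of the smoothed polytope of the finite data. It is within $18t$ of that of $X$, so on probability vectors its support function is within $26t$ of $h_\delta$. By (\ref{eq:entropy}), every vertex $q$ of $Q$ has $p\cdot q+H(p)\le\ln d+7+26t$ for all $p$. The maximum of the left side over $p$ is $\ln\sum_ie^{q_i}$. Hence
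\begin{equation}\label{eq:mgf}
\frac1d\sum_ie^{q_i}\le e^{7+26t}.
\end{equation}

Let $s=\lfloor e^{-62t}/\delta\rfloor\le d\,e^{-8-52t}$. We may assume $s\ge1$. Let $p$ be the empirical distribution of $s$ independent uniform indices. Then $H(p)\le\ln s$. So by (\ref{eq:entropy}), some vertex $q$ always satisfies $p\cdot q\ge\ln(d/s)-26t$. For a fixed vertex, Markov's inequality for $e^{s\,p\cdot q}$ and (\ref{eq:mgf}) bound the probability of this by
$$\Big(e^{7+52t}\,\frac sd\Big)^s\le e^{-s}.$$
So $Q$ has at least $e^s$ vertices.
\end{proof}

\subsection{The scale $\delta^2$ is necessary}

Here the data have many independent features, each of probability $\delta$. Averages over a fraction much larger than $\delta^2$ cannot exploit two prescribed features at once.

\begin{proof}[Proof of Theorem \ref{thm:square}]
Let $b_1,\dots,b_d$ be independent Bernoulli variables with mean $\delta$, and put $X_i=b_i-\delta$. By (\ref{eq:event}), $K_\delta$ contains $0$ and every $(1-\delta)e_i$. For a subspace $U$ of dimension at most $d/2$, we have $\sum_i\dist(e_i,U)^2\ge d/2$. So some point of $K_\delta$ is at distance at least $(1-\delta)/\sqrt2>0.47$ from $U$.

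Put $\theta=(\delta^2/\tau)^{1/4}$, so that $\delta\le\theta^2\le1$. Fix a unit vector $u$, and let $M=\max(0,u_1,\dots,u_d)$. Then $h_\delta(u)\ge(1-\delta)M\ge M-\theta$. We show that $h_\tau(u)\le M+6\theta$. Let $0\le f\le1/\tau$ with $\E f=1$. Split $u\cdot X=Y_1+Y_2$, where $Y_1$ is the sum over $I=\{i:|u_i|>\theta\}$.

For the large coordinates, compare each positive term with the largest one:
$$\sum_{i\in I}u_ib_i\le M+\sum_{i<j\text{ in }I}b_ib_j\sqrt{|u_iu_j|}.$$
Since $\sum_{i\in I}\sqrt{|u_i|}\le\theta^{-3/2}$, the last sum has mean at most $\delta^2\theta^{-3}=\tau\theta$. Also $\delta\sum_{i\in I}|u_i|\le\delta/\theta\le\theta$. Hence $\E[fY_1]\le M+2\theta$.

For the small coordinates, let $\lambda=\ln(1/\tau)/(2\theta)$, so that $e^{\lambda\theta}=\theta^2/\delta$. The function $(e^x-1-x)/x^2$ is increasing, and so
$$\ln\E e^{\lambda Y_2}\le\delta\sum_{i\notin I}(e^{\lambda u_i}-1-\lambda u_i)\le\delta\,\theta^{-2}e^{\lambda\theta}=1 .$$
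By Jensen's inequality,
$$\E[fY_2]\le\frac1\lambda\ln\E[fe^{\lambda Y_2}]\le\frac{1+\ln(1/\tau)}\lambda\le4\theta .$$
Thus $\Haus(K_\delta,K_\tau)\le7\theta$. Passing to finite data gives the stated constants.
\end{proof}

\section{Conclusion}

Whenever subset smoothing is stable from $\delta$ down to order $\delta^2$, the body it produces is close to a polytope with $\poly(1/\delta)$ vertices. The loss for this conclusion is exactly logarithmic in $1/\delta$.

Three questions remain. At error $O(\eps\log(1/\delta))$, the worst-case number of vertices lies between order $1/\delta$ and order $\delta^{-2}\log(1/\delta)$, and we do not know its true value. The algorithm loses a polynomial factor where the existence theorem loses a logarithm, and it is open whether efficient algorithms must do so. Finally, the algorithm takes stability as a promise. An efficient approximate test for stability would allow $\delta$ to be chosen from the data.

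\end{document}
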